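# CONVEX MIXTURES IMPUTATION WITH A SCALAR COVARIATE AND AN ARBITRARY POSITIVE MISSING PATTERN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Convex mixtures of kernel and nearest neighbor imputation were proposed for estimating a mean when the probability of response is irregular, yet their limit theory requires this probability to be smooth and bounded away from zero. We remove both requirements for responses missing at random given a scalar covariate with a positive density on a compact interval. The regression function is assumed to have a square-integrable derivative, and the errors to have uniformly integrable squares and variances bounded away from zero. With the bandwidth and the number of neighbors set by a local counting rule, the studentized estimator is asymptotically standard normal for every almost everywhere positive response probability. It is efficient whenever the efficiency bound is finite. Whether or not the bound is finite, its maximum risk over a first-order Sobolev ball is within an absolute constant of the minimax risk for the given covariate density and response probability, once the expected number of respondents is at least one. For a fixed number of neighbors, a Lipschitz regression function and suitable bandwidths, we correct the published asymptotic variance and show that root-$n$ normality holds exactly when the inverse response probability is integrable.

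*Key words and phrases:* Convex mixtures estimation, limited overlap, minimax risk, missing at random, nearest neighbor imputation, semiparametric efficiency.

## 1. Introduction

Nonresponse in a survey is seldom spread evenly over the population. The response rate may change abruptly between neighboring groups, and it may fall toward zero at the extremes of a covariate. When the responses are missing at random (MAR; Rubin (1976)), the mean is identified as long as this rate is positive. Large-sample theory for regression imputation usually asks for much more.

We first review the estimators to be studied. Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be a random sample in which $X_i\in[0,1]$ is always observed and $Y_i$ is observed when $\delta_i=1$. The target is $\mu=EY$, and the MAR assumption is
$$P(\delta=1\mid X,Y)=p(X).\tag{1.1}$$
We call $p$ the missing pattern function. Let $f$ be the density of $X$, and write $m(x)=E(Y\mid X=x)$, $\varepsilon=Y-m(X)$ and $\sigma^2(x)=Var(Y\mid X=x)$. Under regularity conditions, kernel regression (KR) imputation has asymptotic variance
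$$\sigma^2_{KR}=Var\{m(X)\}+E\left\{\frac{\sigma^2(X)}{p(X)}\right\}\tag{1.2}$$
(Cheng (1994)). This is the semiparametric efficiency bound (Hahn (1998)).

Ning, Liou and Cheng (2019) combined KR with $k$-nearest neighbor ($k$-NN) imputation. We allow the bandwidth $h_i$ and the number of neighbors $k_i$ to depend on the unit. For a kernel $W$, put
$$W_{ij}=W\left(\frac{X_j-X_i}{h_i}\right),\qquad S_i=\sum_{j=1}^nW_{ij},\qquad w_i=\frac1{S_i}\sum_{j=1}^n\delta_jW_{ij}.$$
Let $\mathcal N_i$ be the set of the $k_i$ respondents nearest to $X_i$, a respondent being its own nearest neighbor. Giving weight $w_i$ to the KR fit and $1-w_i$ to the $k$-NN fit yields
$$\hat m_{CM}(X_i)=\sum_j\lambda_{ij}Y_j,\qquad \lambda_{ij}=\frac{\delta_jW_{ij}}{S_i}+\frac{1-w_i}{k_i}\,1(j\in\mathcal N_i).\tag{1.3}$$
The convex mixtures (CM) estimator and its inverse probability weighted version are
$$\hat\mu_{CM}=\frac1n\sum_{i=1}^n\{\delta_iY_i+(1-\delta_i)\hat m_{CM}(X_i)\},\tag{1.4}$$
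$$\hat\mu_{CMIPW}=\frac1n\sum_{i=1}^n\left[\hat m_{CM}(X_i)+\frac{\delta_i\{Y_i-\hat m_{CM}(X_i)\}}{w_i}\right].\tag{1.5}$$
Both are set to zero if there are too few respondents to define them.

Theorem 1 of Ning, Liou and Cheng (2019) takes $h_i=h$ and a fixed $k_i=k$. It states that both estimators are root-$n$ normal with variance
$$\sigma^2_{KR}+\frac1k\left(1+\frac1k\right)E[\sigma^2(X)\{1-p(X)\}^3],\tag{1.6}$$
provided that $m$, $p$ and $\sigma^2$ have bounded second derivatives and $p$ does not approach zero. The non-regular patterns that motivated the method were examined only by simulation.

More is known about related estimators. Abadie and Imbens (2006) found the limiting variance of $k$-NN matching on the line, and Chen and Han (2026) found it in every dimension. Lin, Ding and Han (2023) and Viel, Truquet and Yamane (2025) gave conditions under which a growing $k$ attains (1.2). These limit theorems keep $p$ away from zero. Without that restriction, (1.2) can be infinite and the root-$n$ rate is lost (Khan and Tamer (2010)). Hirshberg and Wager (2021) obtained efficiency when the bound is finite. When it is infinite, trimmed weighting estimators have normal limits under tail conditions on $p(X)$ (Ma and Wang (2020); Dorn (2026)).

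Two studies need no tail condition and are the closest to ours. Mou et al. (2023) characterized the optimal mean squared error (MSE) for a given $(f,p)$ and attained it by kernel ridge regression. Their main results are risk bounds. Armstrong and Kolesár (2021) constructed intervals that remain valid without overlap, by allowing for a worst-case bias computed from a prespecified smoothness constant. They also showed that matching with fixed $k$ can fail to be normal. To our knowledge, no estimator has been shown to have a normal limit centered at $\mu$, at the optimal rate, for every positive $p$.

We show that (1.4), with a simple choice of $(h_i,k_i)$, has this property when $f$ is positive, $m'$ is square integrable, and the errors are nondegenerate with uniformly integrable squares. Section 2 treats fixed $k$ and corrects (1.6). Section 3 defines the adaptive estimator and contains the main results. Section 4 works out three cases, and Section 5 discusses the limits of the study. The conditions and proofs are collected in the Appendix.

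## 2. Convex Mixtures Imputation with Fixed $k$

In this section, $h_i=h$ and $k_i=k$. Condition (W) asks for a bounded, symmetric, unimodal kernel with compact support. Condition (S) asks that $f$ and $p$ be positive almost everywhere and that $\sigma^2$ be bounded. The bandwidth condition (H) holds for every $f$ and $p$ if $nh\to\infty$ and $nh^2$ is bounded. When $f$ and $p$ have bounded variation, it holds if $nh\to\infty$ and $nh^4\to0$.

**Theorem 1.** *Assume (W), (S) and (H), and let $k$ be fixed.*

*(i) If $m$ is Lipschitz and $E\{1/p(X)\}<\infty$, then $\sqrt n(\hat\mu_{CM}-\mu)\to N(0,\sigma^2_{CM})$ and $\sqrt n(\hat\mu_{CMIPW}-\mu)\to N(0,\sigma^2_{CMIPW})$ in distribution, where*
$$\sigma^2_{CM}=\sigma^2_{KR}+\frac1{2k}E\left[\frac{\sigma^2(X)\{1-p(X)\}^3\{1+p(X)\}}{p(X)}\right],\tag{2.1}$$
$$\sigma^2_{CMIPW}=\sigma^2_{CM}+\frac{k-1}{2k^2}E\left[\frac{\sigma^2(X)\{1-p(X)\}^4}{p(X)}\right].\tag{2.2}$$

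*(ii) If $E\{\sigma^2(X)/p(X)\}=\infty$, then $\sqrt n|\hat\mu-\mu|\to\infty$ in probability for both estimators.*

No continuity of $p$ or $\sigma^2$ is assumed. If $m$ is Lipschitz and $\sigma^2$ is bounded away from zero, the two parts show that $E\{1/p(X)\}<\infty$ is necessary and sufficient for root-$n$ normality.

Formula (2.1) differs from (1.6) even in smooth models. The number of times a respondent serves as a donor has a mixed Poisson limit, and its variance enters the calculation, as in Abadie and Imbens (2006, Thm. 5). By (2.2), the two estimators also differ in general when $k\ge2$, and CM has the smaller variance.

## 3. Adaptive Convex Mixtures Imputation

A fixed $k$ loses efficiency when (1.2) is finite. When (1.2) is infinite, a few respondents can carry most of the weight. Both problems are resolved by taking
$$k_i=\max\{k\ge1:\text{ at least }k\text{ respondents lie within distance }1/k\text{ of }X_i\},\qquad h_i=\frac1{k_i+1}.\tag{3.1}$$
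We call (1.4) with this choice the adaptive convex mixtures (ACM) estimator, $\hat\mu_{ACM}$. It is defined as soon as there is one respondent, and it has no tuning sequence.

Rule (3.1) balances a variance of order $1/k$ against a squared bias proportional to the radius of the neighborhood. Local rules of this kind are familiar in regression (Gaïffas (2005); Kpotufe (2011)), and $h_i$ is an empirical analog of the critical radius of a Schrödinger operator (Shen (1995)). What matters here is that each imputed value uses at most $k_i$ donors, however many lie just beyond them. This keeps the variance of the estimated mean from falling below the order of its squared bias.

The total weight of unit $j$ is
$$a_j=\delta_j+\sum_{i=1}^n(1-\delta_i)\lambda_{ij}.\tag{3.2}$$
Let $\tilde m_i$ be the mean response over $\mathcal N_i$, and let $\bar m$ be the mean of the $\tilde m_i$. The standard error $\hat s$ is defined by
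$$n^2\hat s^2=\sum_{i=1}^n(\tilde m_i-\bar m)^2+\sum_{j:\,\delta_j=1}a_j^2(Y_j-\tilde m_j)^2.\tag{3.3}$$

Let $H^1$ be the space of absolutely continuous functions on $[0,1]$ with a square-integrable derivative. The difficulty of the problem is measured by
$$R_n=\sup\left\{\int\phi f:\ \phi\in H^1,\ \ n\int\phi^2pf+\int(\phi')^2\le1\right\}.\tag{3.4}$$
This is a modulus of continuity in the sense of Donoho (1994). Up to constants, it is the quantity used by Mou et al. (2023).

Condition (E) asks that $\sigma^2$ be bounded away from zero and that the conditional laws of $\varepsilon^2$ be uniformly integrable.

**Theorem 2.** *Assume (W), (S) and (E), and let $m\in H^1$. With no condition on $p$ beyond $p>0$ almost everywhere,*
$$\frac{\hat\mu_{ACM}-\mu}{\hat s}\to N(0,1)\ \text{ in distribution},\qquad \hat s=O_p(R_n).\tag{3.5}$$
*If $E\{1/p(X)\}<\infty$, then $n\hat s^2\to\sigma^2_{KR}$ in probability and*
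$$\sqrt n(\hat\mu_{ACM}-\mu)=\frac1{\sqrt n}\sum_{i=1}^n\left\{m(X_i)-\mu+\frac{\delta_i\varepsilon_i}{p(X_i)}\right\}+o_p(1).\tag{3.6}$$
*Otherwise, $n\hat s^2\to\infty$ in probability.*

Thus the interval $\hat\mu_{ACM}\pm1.96\,\hat s$ has limiting coverage 0.95 in both regimes, and one need not know which regime applies. The next result shows that $R_n$ is the optimal rate. Let $\mathcal C$ be the class of conditional laws of $Y$ given $X$ with $m\in H^1$, $\int(m')^2\le1$, $|\mu|\le1$ and $\sigma^2\le1$.

**Theorem 3.** *Assume (W). There is an absolute constant $C$ such that, for every density $f$ on $[0,1]$, every measurable $p$, and every $n$ with $nE\{p(X)\}\ge1$,*
$$\frac{R_n^2}{50}\le\inf_{\hat\mu}\sup_{\mathcal C}E(\hat\mu-\mu)^2\le\sup_{\mathcal C}E(\hat\mu_{ACM}-\mu)^2\le CR_n^2.\tag{3.7}$$
*The infimum includes estimators that use $f$ and $p$.*

The lower bound is the two-point bound of Mou et al. (2023, Thm. 1) in the present setting. The new part is the upper bound for an imputation estimator with nonnegative weights. Together, Theorems 2 and 3 show that the centered normal limit is obtained with no loss of rate from undersmoothing.

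## 4. Regular and Non-regular Cases

### 4.1. Case 1

Let $X$ be uniform, $m$ linear, $\sigma^2\equiv1$, $p\equiv0.1$, $k=1$ and $h=n^{-1/3}$. With the Epanechnikov kernel, all conditions of Ning, Liou and Cheng (2019) hold. The excess over $\sigma^2_{KR}$ is 1.458 by (1.6), whereas its value by (2.1) is 4.0095. For ACM the excess is zero.

### 4.2. Case 2

Let $f$, $p$ and $\sigma^2$ be positive step functions with finitely many jumps, and let $m$ be Lipschitz. Theorem 1(i) applies whenever $nh\to\infty$ and $nh^4\to0$. Jumps in the missing pattern therefore change neither the rate nor the form of the limit.

### 4.3. Case 3

Let $f$ be bounded above and away from zero, and let $p(x)\asymp x^\gamma$ with $\gamma>0$. A calculation at the end of the Appendix gives
$$R_n^2\asymp\begin{cases}n^{-1},&\gamma<1,\\ n^{-1}\log n,&\gamma=1,\\ n^{-3/(\gamma+2)},&\gamma>1.\end{cases}\tag{4.1}$$
The last rate agrees with Mou et al. (2023). For $m\in H^1$ and errors satisfying (S) and (E), Theorem 2 gives a centered normal limit for every $\gamma$. By comparison, the guarantee of Dorn (2026) for Lipschitz nuisance functions on the line corresponds to $\gamma<3/2$, although it is uniform over a class of models. Theorem 2 also covers $p(x)=e^{-1/x}$, for which no polynomial tail bound holds.

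## 5. Discussion

Under the stated conditions on the regression function and the errors, convex mixtures imputation supports normal inference at the optimal rate for any positive missing pattern.

The results are confined to a scalar covariate on a compact interval and to unimodal kernels. They do not cover the multivariate extension indicated by Ning, Liou and Cheng (2019), or their convex regression estimator.

Theorem 3 is a uniform finite-sample statement, but the limit in Theorem 2 is taken at a fixed distribution. It rests on the bias at a fixed $m$ being of smaller order than the worst-case bias, a phenomenon also studied for kernel ridge regression by Tuo and Zou (2024). For coverage that is uniform over a smoothness class, an allowance for bias as in Armstrong and Kolesár (2021) remains appropriate. We have not studied the finite-sample accuracy of (3.5) numerically.

## Appendix

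Put $f_1=pf$ and $f_0=(1-p)f$, both extended by zero outside $[0,1]$, and let
$$\omega(h)=\sup_{|u|\le h}\sum_{t=0}^1\int|f_t(x+u)-f_t(x)|\,dx.$$
Always $\omega(h)\to0$ as $h\to0$, and $\omega(h)=O(h)$ if $f$ and $p$ have bounded variation. The conditions are as follows.

**(W)** $W$ is an even, bounded probability density that is nonincreasing on $[0,\infty)$ and vanishes outside $[-1,1]$.

**(S)** $f$ and $p$ are positive almost everywhere on $[0,1]$, $EY^2<\infty$, and $\sigma^2$ is bounded.

**(H)** $h\to0$, $nh\to\infty$ and $\sqrt n\,h\,\omega(h)\to0$.

**(E)** $\inf_x\sigma^2(x)>0$, and $\sup_xE\{\varepsilon^21(|\varepsilon|>t)\mid X=x\}\to0$ as $t\to\infty$.

We write $\|\cdot\|_q$ for $\ell^q$ and $L^q$ norms, and $\|\cdot\|=\|\cdot\|_2$. Constants $C$ are absolute, except in the proof of Theorem 1 and the verification of (4.1).

The *design* is $\{(X_i,\delta_i)\}$. By (1.1), the errors are independent given the design, with means zero and variances $\sigma^2(X_j)$. Since $\sum_j\lambda_{ij}=1$, the CM estimator satisfies
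$$n(\hat\mu-\mu)=\sum_i\{m(X_i)-\mu\}+\sum_ja_j\varepsilon_j+B,\qquad B=\sum_{i,j}(1-\delta_i)\lambda_{ij}\{m(X_j)-m(X_i)\}.\tag{A.1}$$
Write $a_j=\delta_j+c_j+d_j$, where $c_j$ and $d_j$ come from the kernel and neighbor terms of (1.3).

Let $r_i=\delta_i(1-w_i)/w_i$, with $r_i=0$ for nonrespondents. Then (A.1) also holds for CMIPW, after $r_j-\sum_ir_i\lambda_{ij}$ is added to $a_j$ and $1-\delta_i$ is replaced by $1-\delta_i-r_i$ in $B$. The weights are taken to be zero when there are too few respondents.

The $n_1$ respondents divide $[0,1]$ into gaps $l=0,\dots,n_1$, where gap $l$ follows the $l$th respondent. Let $G_l$ be the number of nonrespondents in gap $l$.

For a nonnegative sequence $z$, let $\mathcal Mz(l)$ be its largest mean over runs of consecutive indices containing $l$. For functions, runs are replaced by intervals. The maximal theorem of Hardy and Littlewood (1930) states that $\|\mathcal Mz\|_q\le C_q\|z\|_q$ for $q>1$.

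Call $x\in(0,1)$ *typical* if it is a Lebesgue point of $f_0$ and $f_1$, and $f_1(x)>0$. Under (S), almost every point is typical. Let $N_t(J)$ count the units with $\delta_i=t$ and $X_i\in J$. If $x$ is typical, $\ell\to0$, $n\ell\to\infty$ and $M$ is fixed, then
$$\sup_{J\subset[x-M\ell,\,x+M\ell]}\big|N_t(J)-nf_t(x)|J|\big|=o_p(n\ell),\qquad t=0,1,\tag{A.2}$$
where $J$ ranges over intervals. For a single rescaled interval this follows from Chebyshev's inequality, and monotonicity in the endpoints gives uniformity. Conditioning on one or two units does not affect (A.2). By (W), the kernel $W(u)=\int_0^\infty1\{W(u)>s\}\,ds$ is a mixture of indicators of symmetric intervals. Hence kernel sums at scale $\ell$ converge uniformly as well.

**Lemma 1.** *Assume (W), and let the $(h_i,k_i)$ be any functions of the design.*

*(a) $\|c\|_q\le Cn^{1/q}$ for $q=2,4$.*

*(b) If $E\{1/p(X)\}<\infty$, then $E(\|G\|^2+\|r\|^2)=O(n)$, and for both CM and CMIPW,*
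$$\lim_{A\to\infty}\sup_n\frac1nE\sum_ja_j^21(|a_j|>A)=0.\tag{A.3}$$

### Proof of Lemma 1

Sort the units by $X$. By the mixture representation of $W$, we have $\sum_jW_{ij}z_j/S_i\le\mathcal Mz(i)$ for $z\ge0$. If $q'$ is the exponent conjugate to $q$, then
$$\sum_jc_jz_j\le\sum_i\mathcal Mz(i)\le Cn^{1/q}\|z\|_{q'}.$$
Duality proves (a). The same argument, applied to the respondents alone, gives the same bound for $\sum_i\delta_i\delta_jW_{ij}/(w_iS_i)$. This sum dominates the kernel part of $\sum_ir_i\lambda_{ij}$.

For (b), give index $l$ to the $l$th respondent and to the units in gap $l$. If unit $i$ has index $l$, then $\mathcal N_i\cup\{l\}$ is a run of at most $k_i+1$ indices. The mean of $z$ over $\mathcal N_i$ is therefore at most $2\mathcal Mz(l)$. Let $v_i\ge0$, and let $\bar v_l$ be the total of the $v_i$ over the units with index $l$. Duality gives
$$\Big\|\Big(\sum_iv_i\,1(j\in\mathcal N_i)/k_i\Big)_j\Big\|_q\le C\|\bar v\|_q,\qquad q=2,4.\tag{A.4}$$

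An interval that contains respondent $l$, and $s$ respondents in all, meets at most $s+1\le2s$ gaps. It therefore contains at most $2s\,\mathcal MG(l)$ nonrespondents. Mixing over intervals shows that respondent $l$ has $r_l\le2\mathcal MG(l)$.

Fix an integer $M\ge1$, and write $G=G'+G''$ with $G''_l=G_l1(G_l>2M)$. Split $d$ and the bound on $r$ accordingly. Part (a), (A.4) and the maximal theorem yield
$$|a_j|\le a_j'+a_j'',\qquad \|a'\|_4\le CMn^{1/4},\qquad\|a''\|\le C\|G''\|.$$
Consequently,
$$\sum_ja_j^21(|a_j|>A)\le16A^{-2}\|a'\|_4^4+4\|a''\|^2\le CM^4nA^{-2}+C\|G''\|^2.\tag{A.5}$$

A gap with $G_l>2M$ contains at least $G_l^2/8$ blocks of $M$ or more consecutive nonrespondents. Given the covariates, a block of $t$ consecutive units consists of nonrespondents with probability $\prod\{1-p(X_i)\}$. By the arithmetic-geometric mean inequality, this is at most $t^{-1}\sum\{1-p(X_i)\}^t$, the sum running over the block. Each unit lies in at most $t$ blocks of length $t$. Summing over blocks and over $t\ge M$ gives
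$$E\|G''\|^2\le8nE\left[\frac{\{1-p(X)\}^M}{p(X)}\right].$$
The last expectation tends to zero as $M\to\infty$, so (A.5) proves (A.3). Since $\|G'\|^2\le2Mn$ and $\|r\|\le C\|G\|$, the moment bound also follows.

### Proof of Theorem 1

*Step 1: the limit of a weight.* Condition on $\delta_1=1$ and $X_1=x$, with $x$ typical. Write $p=p(x)$ and $\rho=(1-p)/p$. Apply (A.2) with $\ell=h$. Uniformly over the units within $h$ of $x$, we have $w_i\to p$ and $S_i/(nh)\to f(x)$ in probability. Hence $c_1\to1-p$ and $r_1\to\rho$, and the kernel part of $\sum_ir_i\lambda_{i1}$ tends to $\rho p$.

The points $n(X_i-x)$, $i\ge2$, of the nonrespondents and of the respondents converge to independent Poisson processes with intensities $f_0(x)$ and $f_1(x)$. Let $x^-$ and $x^+$ be the $k$th respondents to the left and right of $x$. We have $1\in\mathcal N_i$ exactly when $X_i$ lies between $(x^-+x)/2$ and $(x+x^+)/2$. This interval has length $O_p(1/n)=o_p(h)$.

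The numbers of nonrespondents and of respondents in this interval converge jointly to variables $K$ and $K'$. Given a Gamma$(2k,1)$ variable $\Gamma$, the count $K$ is Poisson with mean $\rho\Gamma/2$. In the limit, given $x^\pm$, the $k-1$ intermediate respondents on each side are uniform. Thus $K'-1$ is Binomial$(2k-2,1/2)$ and is independent of $K$. It follows that
$$EK=k\rho,\qquad Var(K)=k\rho+\frac{k\rho^2}2,\qquad EK'=k,\qquad Var(K')=\frac{k-1}2.$$
Therefore $a_1$ converges in distribution to
$$a_\infty=\frac1p+(1-p)\left(\frac Kk-\rho\right)-\rho(1-p)\left(\frac{K'}k-1\right),$$
where the last term is present only for CMIPW. For CM,
$$pE(a_\infty^2)=\frac1p+\frac{(1-p)^3(1+p)}{2kp}.\tag{A.6}$$
For CMIPW, the term $(k-1)(1-p)^4/(2k^2p)$ is added.

The limits at two distinct typical points are independent. Let $\chi$ be bounded and almost surely continuous at $a_\infty$. Exchangeability and bounded convergence of the first two moments give
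$$\frac1n\sum_j\delta_j\sigma^2(X_j)\chi(a_j)\to E\{\delta\sigma^2(X)\chi(a_\infty)\}\quad\text{in probability}.\tag{A.7}$$

*Step 2: the error term.* Under the conditions of (i), (A.3) extends (A.7) to $\chi(a)=a^2$. For $\eta,A>0$, the conditional Lindeberg sum of $n^{-1/2}\sum_ja_j\varepsilon_j$ at level $\eta$ is at most
$$\frac Cn\sum_ja_j^21(|a_j|>A)+\frac{A^2}n\sum_jE\{\varepsilon_j^21(|\varepsilon_j|>\eta\sqrt n/A)\mid X_j\}.$$
Its expectation vanishes as $n\to\infty$ and then $A\to\infty$. The error term is thus asymptotically normal given the design, with a nonrandom limiting variance. The first sum in (A.1) is a function of the design, so the two limits are independent. By (A.6), the total variance is (2.1) or (2.2).

*Step 3: the bias.* It remains to show that $B=o_p(\sqrt n)$. Let $L$ be the Lipschitz constant of $m$, and let $\Delta_l$ be the length of gap $l$. The neighbors of a unit with index $l$ lie within distance $\sum_{|l'-l|<k}\Delta_{l'}$ of it. The neighbor part of $B$ is therefore at most $2kL(\|G\|+\|r\|)\|\Delta\|$ in absolute value. By (S), $\|\Delta\|^2\le\max_l\Delta_l\to0$ almost surely. By Lemma 1(b), this part is $o_p(\sqrt n)$.

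The kernel part is $\sum_i(1-\delta_i)w_i\beta_i$ for CM. For CMIPW, $\sum_i\delta_i(1-w_i)\beta_i$ is subtracted. Here $\beta_i$ is the kernel-weighted mean of $m(X_j)-m(X_i)$ over respondents, taken as zero if $w_i=0$, and $|\beta_i|\le Lh$.

Extend $m$ by constants outside $[0,1]$. Let $W_h(u)=W(u/h)/h$ and
$$b(x)=\int W_h(y-x)\{m(y)-m(x)\}\,dy.$$
Define
$$\hat f_t(x)=\frac1n\sum_{j:\,\delta_j=t}W_h(X_j-x),\qquad \hat A(x)=\frac1n\sum_j\delta_jW_h(X_j-x)\{m(X_j)-m(x)\},$$
and put $\zeta=\omega(h)+(nh)^{-1/2}$. Bounding the mean and the variance of each sum gives
$$\int_0^1E|\hat f_t-f_t|\,dx\le C\zeta,\qquad\int_0^1E|\hat A-f_1b|\,dx\le Ch\zeta.$$
These bounds persist when one unit is placed at $x$, because its contribution to $\hat f_t(x)$ is at most $W(0)/(nh)$ and its contribution to $\hat A(x)$ is zero.

At $x=X_i$, with $\hat f=\hat f_0+\hat f_1$, we have the identities
$$f(w_i-p)=w_i(f-\hat f)+(\hat f_1-f_1),\qquad f_1(\beta_i-b)=\beta_i(f_1-\hat f_1)+(\hat A-f_1b).$$
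Integration gives
$$E|w_i-p(X_i)|\le C\zeta,\qquad E[\{\delta_i+(1-\delta_i)p(X_i)\}|\beta_i-b(X_i)|]\le Ch\zeta.$$
We may thus replace $(w_i,\beta_i)$ by $(p(X_i),b(X_i))$ in both sums, with an expected absolute error of at most $Cnh\zeta$.

Each resulting sum has independent terms bounded by $Lh$, with mean $\int\psi b$, where $\psi=f_0f_1/(f_0+f_1)$. The map $(u,v)\mapsto uv/(u+v)$ has partial derivatives in $[0,1]$. By the symmetry of $W$,
$$\left|\int\psi b\right|=\frac12\left|\iint W_h(y-x)\{\psi(x)-\psi(y)\}\{m(y)-m(x)\}\,dx\,dy\right|\le Lh\,\omega(h).$$
The kernel part is therefore $O_p(nh\zeta+\sqrt n\,h)$, which is $o_p(\sqrt n)$ by (H). This proves (i).

*Step 4: divergence.* Choose $A$ that is not an atom of $|a_\infty|$. By (A.7) and the Lindeberg bound, $n^{-1/2}\sum_{|a_j|\le A}a_j\varepsilon_j$ is asymptotically normal given the design, with variance
$$v_A=E\{\delta\sigma^2(X)a_\infty^21(|a_\infty|\le A)\}.$$
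Given the design, this sum is independent of the rest of (A.1). Hence, for every $t>0$,
$$\limsup_nP(\sqrt n|\hat\mu-\mu|\le t)\le2t(2\pi v_A)^{-1/2}.$$
Under the condition of (ii), (A.6) gives $v_A\to\infty$ as $A\to\infty$. This completes the proof.

---

From now on, $(h_i,k_i)$ is given by (3.1). The next lemma is deterministic. In it and in its proof, $i$ and $i'$ range over nonrespondents. Let $I_i$ be the interval with center $X_i$ and radius $2/k_i$, and put $U=\sum_i1_{I_i}$. Let $\kappa$ be the smallest number of neighbors used by any of the $n$ units.

**Lemma 2.** *Assume (W). For every design with distinct covariates and at least one respondent, the following hold.*

*(a) $\|U\|\le C\|a\|$ and $\sqrt n\le\|a\|\le C(\sqrt n+\|U\|)$.*

*(b) $\max_ja_j\le Cn^{1/4}+(8/\kappa)^{1/2}\|a\|$.*

*(c) There is a nonnegative Lipschitz function $\phi$, vanishing outside $[-1/2,3/2]$, such that*
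$$|\phi'|\le U\ \text{ a.e.},\qquad\sum_j\delta_j\phi(X_j)^2\le\|U\|^2,\qquad\|U\|^2\le C\sum_j\phi(X_j).$$

### Proof of Lemma 2

By (3.1), the members of $\mathcal N_i$ lie within $1/k_i$ of $X_i$, and at most $k_i$ respondents lie within $h_i$ of $X_i$. Hence $\lambda_{ij}>0$ implies $j\in\mathcal N_i$. Also,
$$|X_{i'}-X_i|\le h_i/2\quad\text{implies}\quad k_{i'}\le2k_i+1.\tag{A.8}$$
Otherwise $1/k_{i'}\le h_i/2$, and more than $k_i$ respondents would lie within $h_i$ of $X_i$.

Let $J_i$ be the interval with center $X_i$ and radius $h_i/8$, and put $V=\sum_i1_{J_i}$. We have $J_i\subset I_i$ and $|I_i|\le32|J_i|$. For $z\ge0$, it follows that $\int_{I_i}z\le32\int_{J_i}\mathcal Mz$. Summing over $i$ and using the standard duality argument with the maximal theorem gives
$$\|U\|\le C\|V\|.\tag{A.9}$$

Fix $t$ with $V(t)>0$. Among the units with $t\in J_i$, choose one with the largest bandwidth, and denote its values by $X_*$, $h_*$ and $k_*$. All these units lie in the interval of radius $h_*/4$ about $X_*$, which contains at most $k_*$ respondents. By (A.8), their donors lie in this interval or among the first $2k_*+1$ respondents on either side of it. There are thus at most $5k_*+2\le5/h_*$ donors in all. By the Cauchy-Schwarz inequality,
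$$V(t)^2=\Big(\sum_j\sum_{i:\,t\in J_i}\lambda_{ij}\Big)^2\le\frac5{h_*}\sum_j\Big(\sum_{i:\,t\in J_i}\lambda_{ij}\Big)^2\le5\sum_j\sum_{i,i'}\lambda_{ij}\lambda_{i'j}\frac{1(t\in J_i)}{h_i}.$$
Integrating over $t$ gives $\|V\|^2\le(5/4)\|a\|^2$. With (A.9), this proves $\|U\|\le C\|a\|$.

Call an ordered pair $(i,i')$ *linked* if the closed intervals of radii $1/k_i$ and $1/k_{i'}$ about $X_i$ and $X_{i'}$ meet. For such a pair, $|I_i\cap I_{i'}|\ge2/\max(k_i,k_{i'})$. Therefore
$$\Pi:=\sum_{\text{linked}}\frac1{\max(k_i,k_{i'})}\le\frac12\|U\|^2.$$
Only linked units can share a neighbor, so
$$\|d\|^2\le\sum_{i,i'}\frac{|\mathcal N_i\cap\mathcal N_{i'}|}{k_ik_{i'}}\le\Pi.$$
With Lemma 1(a), this gives the upper bound on $\|a\|$. The lower bound follows from $\sum_ja_j=n$. This proves (a).

Each $\mathcal N_i$ that contains $j$ also contains a run of $\lceil\kappa/2\rceil$ respondents that starts at $j$ and extends to the left or to the right. One of these two directions accounts for at least half of $d_j$. Hence at least $\kappa/2$ coordinates of $d$ are at least $d_j/2$, and $\|a\|^2\ge\|d\|^2\ge\kappa d_j^2/8$. Since $c_j\le\|c\|_4\le Cn^{1/4}$, part (b) follows.

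For (c), take
$$\phi(t)=\sum_i(h_i-|t-X_i|)_+.$$
Then $|\phi'|\le U$. The support of the $i$th term contains at most $k_i$ respondents, so
$$\sum_j\delta_j\phi(X_j)^2\le\sum_{\text{linked}}h_ih_{i'}\min(k_i,k_{i'})\le\Pi.$$
Finally, let $\sum'$ run over the ordered pairs with $h_{i'}\le h_i$ and $J_i\cap J_{i'}\ne\emptyset$. Such a pair has $|X_i-X_{i'}|\le h_i/4$ and $|J_i\cap J_{i'}|\le h_i/4$. Thus
$$\|V\|^2\le\tfrac12\sum\nolimits'h_i\le\sum\nolimits'(h_i-|X_i-X_{i'}|)\le\sum_j\phi(X_j).$$
Together with (A.9), this proves (c).

### Proof of Theorem 2

For $m\in H^1$, the bias in (A.1) is $B=\int_0^1m'(t)D(t)\,dt$, where
$$D(t)=\sum_{i,j}(1-\delta_i)\lambda_{ij}\{1(X_i<t<X_j)-1(X_j<t<X_i)\}.$$
Every donor of unit $i$ lies within $1/k_i$ of $X_i$. Hence $|D|\le U$, and Lemma 2(a) gives
$$\|D\|\le\|U\|\le C\|a\|.\tag{A.10}$$

*Step 1: the normal approximation.* Fix an integer $k$, and divide $[0,1]$ into $k$ equal intervals. By (S), each of them eventually contains $k$ respondents, almost surely, and then $\kappa\ge k$. Hence $\kappa\to\infty$. Lemma 2(a) and (b) now give $\max_ja_j/\|a\|\to0$ almost surely.

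Put $\tau^2=\sum_ja_j^2\sigma^2(X_j)$. By (S) and (E), $\tau$ is of the same order as $\|a\|$, and the Lindeberg condition holds. Thus
$$\tau^{-1}\sum_ja_j\varepsilon_j\to N(0,1)\quad\text{given the design}.\tag{A.11}$$

*Step 2: local behavior.* Fix a typical $x$. Put $u_i=\sqrt n(X_i-x)$ and $\theta=\{2f_1(x)\}^{1/2}$. We apply (A.2) with $\ell=n^{-1/2}$.

Suppose that unit $i$ has a donor at $x$ or on the opposite side of $x$. Then $|X_i-x|\le1/k_i$, and fewer than $k_i$ respondents lie strictly between $X_i$ and $x$. The product of this distance and this count is less than one. If $M^2f_1(x)>1$, then (A.2) shows that, with probability tending to one, all such units satisfy $|u_i|\le M$. Only these units contribute to $D(x)$ or to the weight of a respondent at $x$. We take $M$ large enough that also $M>1+1/\theta$.

For $k\sim s\sqrt n$ with $s>0$, the number of respondents within $1/k$ of such a unit is $\sqrt n\{\theta^2/s+o_p(1)\}$. This exceeds $k$ if $s<\theta$ and falls short of $k$ if $s>\theta$. The defining property in (3.1) passes from any $k$ to all smaller values. Hence, in probability and uniformly over $|u_i|\le M$,
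$$\frac{k_i}{\sqrt n}\to\theta,\qquad\sqrt n\max_{j\in\mathcal N_i}|X_j-X_i|\to\frac1\theta,\qquad\frac{S_i}{\sqrt n}\to\frac{f(x)}\theta,\qquad w_i\to p(x).$$

For small $\eta\ge0$, define the even functions
$$\Lambda^\pm_\eta(v)=\left\{\frac\theta{f(x)}\pm\eta\right\}W\{(\theta\mp\eta)v\}+\left\{\frac{1-p(x)}\theta\pm\eta\right\}1\left(|v|\le\frac1\theta\pm\eta\right).$$
Fix $\eta>0$. Since $W$ is unimodal, with probability tending to one,
$$\Lambda^-_\eta(u_j-u_i)\le\sqrt n\,\lambda_{ij}\le\Lambda_\eta^+(u_j-u_i)$$
for all $|u_i|\le M$ and all respondents $j$. These bounds have bounded variation and compact support. As $\eta\to0$, they converge in $L^1$ to $\Lambda=\Lambda_0^\pm$, and
$$\int\Lambda=\frac1{f(x)}+\frac{2\{1-p(x)\}}{\theta^2}=\frac1{f_1(x)}.$$

By (A.2), the counting measure of the $u_i$ with $\delta_i=t$, divided by $\sqrt n$, converges on bounded intervals to $f_t(x)$ times Lebesgue measure. Let $n\to\infty$ and then $\eta\to0$. Given $X_1=x$ and $\delta_1=1$, we obtain
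$$a_1\to1+f_0(x)\int\Lambda=\frac1{p(x)}\quad\text{in probability}.\tag{A.12}$$
In the same way, the positive and negative terms of $D(x)/\sqrt n$ both converge in probability to
$$f_0(x)f_1(x)\iint_{u<0<v}\Lambda(v-u)\,du\,dv,$$
the limits being equal because $\Lambda$ is even. Therefore
$$D(x)=o_p(\sqrt n)\quad\text{for almost every }x.\tag{A.13}$$

*Step 3: the bias.* Put $D_*=D/\|a\|$. By (A.10), $\|D_*\|\le C$. By (A.13) and $\|a\|\ge\sqrt n$, we have $D_*(x)\to0$ in probability for almost every $x$. The Cauchy-Schwarz inequality gives
$$\frac{|B|}{\|a\|}\le\int|m'|\min(|D_*|,1)+C\left\{\int(m')^21(|D_*|>1)\right\}^{1/2}.$$
The expectations of both integrals tend to zero, by Fubini's theorem and dominated convergence. Hence $B=o_p(\tau)$.

*Step 4: the two regimes.* Suppose that $E\{1/p(X)\}<\infty$. By (A.3) and exchangeability, $a_1^2$ is uniformly integrable. Then (A.12) gives
$$\frac1nE\sum_j\left\{a_j-\frac{\delta_j}{p(X_j)}\right\}^2\to0.$$
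It follows that $\tau^2/n\to E\{\sigma^2(X)/p(X)\}$ in probability. With Step 3, (A.1) reduces to (3.6).

Suppose instead that $E\{1/p(X)\}=\infty$. By (A.12),
$$\frac1n\sum_j\min(a_j^2,A)\to E[p(X)\min\{p(X)^{-2},A\}]\quad\text{in probability}.$$
The limit tends to infinity with $A$, so $\tau^2/n\to\infty$ in probability. The first sum in (A.1) is then $o_p(\tau)$, and (A.11) applies. In both regimes,
$$\frac{n(\hat\mu_{ACM}-\mu)}{[nVar\{m(X)\}+\tau^2]^{1/2}}\to N(0,1).\tag{A.14}$$

*Step 5: the standard error.* For $j\in\mathcal N_i$, we have $|m(X_j)-m(X_i)|^2\le\|m'\|^2/k_i$. Hence
$$E[\{\tilde m_i-m(X_i)\}^2\mid\text{design}]\le(\|m'\|^2+\sup\sigma^2)/\kappa.$$
Since $\kappa\to\infty$,
$$\sum_i\{\tilde m_i-m(X_i)\}^2=o_p(n),\qquad\sum_ja_j^2\{\tilde m_j-m(X_j)\}^2=o_p(\|a\|^2).$$

Next, truncate $\varepsilon_j^2$ at a fixed level in $\|a\|^{-2}\sum_ja_j^2\{\varepsilon_j^2-\sigma^2(X_j)\}$. The centered truncated part has conditional variance of order $\max_ja_j^2/\|a\|^2\to0$. The remainder has uniformly small conditional absolute mean by (E). Thus the whole expression is $o_p(1)$, and
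$$n^2\hat s^2=[nVar\{m(X)\}+\tau^2]\{1+o_p(1)\}.$$

With (A.14) and Step 4, this proves the normal limit in (3.5) and both assertions about $n\hat s^2$. It also shows that $n\hat s=O_p(\|a\|)$. The bound (A.16) below, whose proof does not use Theorem 2, then gives $\hat s=O_p(R_n)$.

### Proof of Theorem 3

Equip $H^1$ with the inner product
$$\langle\phi,\psi\rangle=n\int\phi\psi pf+\int\phi'\psi'.$$
If $\langle\phi,\phi\rangle\le1$, then $\phi^2\le1/[nE\{p(X)\}]\le1$ at some point, and hence $|\phi|\le2$ everywhere. Thus $H^1$ is complete under this inner product and $R_n\le2$. Taking $\phi$ constant shows that
$$R_n^2\ge\frac1{nE\{p(X)\}}\ge\frac1n.\tag{A.15}$$
By the Riesz representation theorem, there is $g\in H^1$ with $\int\phi f=\langle g,\phi\rangle$ for all $\phi\in H^1$, and $\langle g,g\rangle=R_n^2$.

*Lower bound.* Take standard normal errors, and compare $m=0$ with $m=g/(2R_n)$. Both models belong to $\mathcal C$, and their means differ by $R_n/2$. The Kullback-Leibler divergence between the observed samples is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Le Cam's two-point inequality bounds the maximum MSE below by
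$$\left(\frac{R_n}4\right)^2\frac{1-1/4}2\ge\frac{R_n^2}{50}.$$

*Upper bound.* We compare the sample with the population weights $ng(X_i)$, in the spirit of Hirshberg and Wager (2021). Put $\xi_i=1/n-\delta_ig(X_i)$ and
$$Z(t)=\sum_i[\xi_i1(X_i>t)-E\{\xi_i1(X_i>t)\}].$$
By (A.15), $EZ(t)^2\le nE\xi_1^2\le2/n+2R_n^2\le4R_n^2$.

For every nonrandom $\phi\in H^1$, the definition of $g$ gives $nE\{\xi_1\phi(X_1)\}=\int_0^1g'\phi'$. If $\phi$ is Lipschitz on $[-1,1]$ and $\phi(-1)=0$, we therefore have
$$\frac1n\sum_i\phi(X_i)=\sum_i\delta_ig(X_i)\phi(X_i)+\int_0^1g'\phi'+\int_{-1}^1Z\phi'.$$
For each sample, this identity holds simultaneously for all such $\phi$. It may thus be applied to the random function of Lemma 2(c). The Cauchy-Schwarz inequality gives
$$\frac{\|U\|^2}{Cn}\le\|U\|\left[\Big\{\sum_i\delta_ig(X_i)^2\Big\}^{1/2}+\|g'\|+\Big(\int_{-1}^1Z^2\Big)^{1/2}\right].$$
Each of the three terms in brackets has second moment at most $8R_n^2$. Set $U=0$ when there is no respondent. By Lemma 2(a) and (A.15),
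$$E\|U\|^2+E\|a\|^2\le Cn^2R_n^2.\tag{A.16}$$

In $\mathcal C$, we have $Var\{m(X)\}\le1$ and, by (A.10), $|B|\le\|U\|$. When there is no respondent, the squared error is $\mu^2\le1$. Hence (A.1) gives
$$E(\hat\mu_{ACM}-\mu)^2\le\frac3n+\frac{3E\|a\|^2+3E\|U\|^2}{n^2}+[1-E\{p(X)\}]^n.$$
The last term is at most $1/[nE\{p(X)\}]$. Now (A.15) and (A.16) yield (3.7).

### Verification of (4.1)

Put $\ell=n^{-1/(\gamma+2)}$ and $T=\int_0^1(x+\ell)^{-\gamma}dx$, so that $\ell^{1-\gamma}\le CT$. The function $\phi(x)=(x+\ell)^{-\gamma}$ has $\int\phi f\asymp T$ and
$$\langle\phi,\phi\rangle\le C(nT+\ell^{-2\gamma-1})\le CnT.$$
Hence $R_n^2\ge T/(Cn)$.

Conversely, suppose that $\langle\phi,\phi\rangle\le1$. The Cauchy-Schwarz inequality gives $(\int_\ell^1\phi f)^2\le CT/n$. At some point of $[\ell,2\ell]$ we have $\phi^2\le C/(n\ell^{1+\gamma})=C\ell$. Since $\|\phi'\|\le1$, it follows that $|\phi|\le C\ell^{1/2}$ on $[0,\ell]$, and
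$$\Big(\int_0^\ell\phi f\Big)^2\le C\ell^3=\frac{C\ell^{1-\gamma}}n\le\frac{CT}n.$$
Thus $R_n^2\asymp T/n$, and evaluating $T$ gives (4.1).
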